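# Online Decision-Making with High-Dimensional Covariates: Optimal Regret on Generic Instances

Claude

*Autonomous unpublished manuscript*

Poly-logarithmic regret guarantees for personalized decisions rely on assumptions about the regions in which each decision is optimal. These regions are unknown, and with high-dimensional covariates the assumptions easily fail. We determine what can be achieved without them. We study a $K$-armed contextual bandit with i.i.d. covariates on *generic* instances: each arm's intercept (for example, its known cost) is randomly perturbed once, and everything else is worst-case. For sparse linear rewards in dimension $d$, we assume only the compatibility condition that the LASSO needs in a randomized trial. We prove that the optimal regret over $T$ users is $\min\{d,T^{1/3}\}$, up to factors polynomial in the sparsity and $\log(dT)$. For general reward classes with star number $\mathfrak s$ and eluder dimension $\mathfrak e$, the optimal rate is $\min\{\mathfrak e,\sqrt{\mathfrak s}\,T^{1/4},\sqrt T\}$. Both results follow from one principle. On a generic instance, a trial that withholds implausible treatments can support decisions almost as good as those from a fully randomized trial of the same length.

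*Key words:* contextual bandits, high-dimensional statistics, LASSO, smoothed analysis, eluder dimension, star number

## 1. Introduction

A hospital that learns to personalize treatment observes the effect of a drug only on the patients who receive it. When each patient has thousands of covariates, the cost of this learning can be severe. Bastani and Bayati (2020) showed that it need not be. With i.i.d. covariates and $s_0$-sparse linear rewards, their LASSO Bandit has regret $\mathcal O(s_0^2[\log T+\log d]^2)$.

That guarantee places three conditions on the *decision regions*, the sets of users for whom each arm is best. Few users may lie near a boundary between regions. Each arm must be either clearly best for many users or clearly inferior for all. Finally, the covariates must be well conditioned inside each region. These conditions depend on the parameters to be learned, so they cannot be checked in advance. The last fails, for example, if a relevant biomarker is constant among the patients who should receive a drug.

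Without such conditions, the worst-case regret is at least of order $\sqrt T$, because two arms may differ by $T^{-1/2}$. This example is a coincidence that a small change in the price of either treatment would remove. We therefore add a random constant to each arm's reward, once, before the first user arrives. We call the resulting instance *generic*, and ask how much i.i.d. covariates are worth on such instances.

| Reward model | Optimal regret on generic instances |
|---|---|
| Sparse linear, ordinary compatibility condition | $\min\{d,\ T^{1/3}\}$ |
| Sparse linear, arbitrary bounded covariates | $\min\{d,\ T^{1/2}\}$ |
| Classes with star number $\mathfrak s$ and eluder dimension $\mathfrak e$ | $\min\{\mathfrak e,\ \sqrt{\mathfrak s}\,T^{1/4},\ T^{1/2}\}$ |

**Table 1.** Rates with known intercepts, up to factors polynomial in $s_0$ and $\log(dT)$, or in $\log T$ and the logarithm of the class size. The $T^{1/3}$ upper bound also holds with unknown intercepts.

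The main difficulty is that adaptively collected data depend on the perturbation. If the errors of a reward estimate are independent of the intercepts, then acting on it costs about its mean squared error. A randomized trial produces such an estimate, but at linear cost. An adaptive trial is much cheaper, but its data end near the decision boundary and move when that boundary moves. Its estimation errors may therefore concentrate at the boundary for every value of the intercepts. We show how to remove this dependence.

### 1.1. Main Contributions

**Algorithm.** We introduce the Sorted LASSO Bandit. It ranks past users by how strongly a pilot estimate favors an arm, and replays them in that order to an online regression method. The resulting forecast error does not depend on the arm's intercept, although the collected data do.

**Theory.** The algorithm has regret $\tilde{\mathcal O}(s_0T^{1/3})$, with only logarithmic dependence on $d$. A polynomial-time version has regret $\tilde{\mathcal O}(s_0^{4/5}T^{2/5})$. We prove a lower bound of order $\min\{d,T^{1/3}\}$ with one relevant covariate per arm and a covariance matrix whose eigenvalues are bounded below. Thus the ordinary compatibility condition cannot give regret poly-logarithmic in both $d$ and $T$, even on generic instances.

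**General reward models.** For an arbitrary reward class, we convert any estimate with mean squared error $r^2$ on the plausible arms into a decision rule with regret $\tilde{\mathcal O}(r^2)$ per user. The estimate may depend on the intercepts in any way. This yields the last row of Table 1, which we show is tight for all $\mathfrak s$, $\mathfrak e$ and $T$.

### 1.2. Related Literature

Screening arms with a forced-sample estimate is due to Goldenshluger and Zeevi (2013) and, in high dimension, Bastani and Bayati (2020). Later work sharpened the high-dimensional bounds or changed the assumptions (Wang et al. 2018, Li et al. 2021, Ariu et al. 2022, Lee et al. 2025, Liu and Song 2025). The poly-logarithmic guarantees in this line require a margin condition, together with covariate diversity or good conditioning under the optimal policy. Without these, inverse gap weighting with a sparse regression oracle gives $\tilde{\mathcal O}(\sqrt{Ks_0T})$ (Foster and Rakhlin 2020). We know of no earlier bound below $\sqrt T$ that is logarithmic in $d$ under our assumptions.

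Our criterion is a form of smoothed analysis (Spielman and Teng 2004). Kannan et al. (2018) and Raghavan et al. (2023) perturb the covariates afresh in every round. The latter obtain Bayesian regret $\tilde{\mathcal O}(d^2T^{1/3})$ when perturbations are independent across arms. We leave the covariates untouched. Averaging over arm means goes back to Lai (1987); see Atsidakou et al. (2023) for finite-time bounds with fixed action sets.

The eluder dimension is due to Russo and Van Roy (2013), and the star number to Hanneke and Yang (2015). We use the versions of Foster et al. (2021), who relate them to regret under a uniform gap between arms. In that theory the star number governs i.i.d. covariates and the eluder dimension governs adversarial ones. On generic instances, both turn out to matter even with i.i.d. covariates.

We borrow several tools:

- Averaging decision regret over costs gives squared error (Schervish 1989).
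- Exchangeability converts online guarantees into batch guarantees (Helmbold and Warmuth 1995).
- Our forecasters are exponential weights (Vovk 1990) and exponentiated gradient (Kivinen and Warmuth 1997).
- Section 5 uses regression-based elimination (Foster et al. 2018) and the exponential mechanism (McSherry and Talwar 2007).
- Our hard instances combine informative but costly observations (Hao et al. 2020) with threshold functions, which are known to separate the star number from the eluder dimension (Li et al. 2022).

We formulate the problem in §2, present the sparse results in §3, and analyze them in §4. General classes are treated in §5. The appendix contains the remaining proofs.

## 2. Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, and $C$ denotes an absolute constant that may change between occurrences. For a function $u$ and a set $B$, let $\|u\|_B^2=\int_Bu^2\,d\mathcal P_X$.

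There are $K\ge2$ arms and a known horizon $T\ge2$. User $t$ has covariates $X_t$, drawn i.i.d. from an unknown distribution $\mathcal P_X$ on $\mathcal X$. After seeing $X_t$, the policy selects an arm $\pi_t$ and observes only that arm's reward. Arm $i$ yields

$$\mu_i(X_t)+\varepsilon_{i,t},\qquad \mu_i(x)=\alpha_i+f_i(x),\qquad f_i:\mathcal X\to[-1,1].$$

The noise variables are 1-subgaussian, identically distributed over $t$, and independent of each other and of the covariates.

The gap of arm $i$ is $\Delta_i(x)=\max_j\mu_j(x)-\mu_i(x)$, and $\Delta(t)=\Delta_{\pi_t}(X_t)$. We define the *break-even intercept*

$$G_i(x)=\max_{j\ne i}\mu_j(x)-f_i(x).$$

It does not depend on $\alpha_i$, and arm $i$ is optimal at $x$ exactly when $G_i(x)\le\alpha_i$. If $i$ is optimal at $x$ and $j\neq i$, then

$$|G_i(x)-\alpha_i|\le\Delta_j(x)=|G_j(x)-\alpha_j|.\tag{1}$$

### 2.1. Assumptions

**Assumption 1 (Generic intercepts).** *After $\mathcal P_X$ and $f_1,\dots,f_K$ are fixed, $\alpha\in[0,1]^K$ is drawn once, independently of the covariates and noise. Given the other intercepts $\alpha_{-i}$, each $\alpha_i$ has a density bounded by $1/\rho$.*

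For example, arbitrary intercepts may be perturbed independently and uniformly within intervals of length $\rho$. All gaps are at most 3. We measure performance by

$$R_T=\mathbb E\sum_{t=1}^T\Delta(t),$$

where the expectation includes $\alpha$. By Markov's inequality, the expected regret given $\alpha$ is at most $R_T/p$ outside a set of intercepts of probability $p$.

The next two assumptions specify the sparse model of §3 and §4.

**Assumption 2 (Parameter set).** *We have $\mathcal X\subseteq[-1,1]^d$ and $f_i(x)=x^\top\beta_i$, with $\|\beta_i\|_1\le1$ and $\|\beta_i\|_0\le s_0$ for some $s_0\in[d]$.*

**Assumption 3 (Ordinary compatibility).** *Let $\Sigma=\mathrm{Cov}(X)$. There is $\phi\in(0,1]$ such that, for each arm $i$ and $S=\mathrm{supp}(\beta_i)$,*

$$\|v_{S^c}\|_1\le3\|v_S\|_1\quad\Longrightarrow\quad\phi^2\|v_S\|_1^2\le s_0\,v^\top\Sigma v.$$

This condition concerns the whole population, and it holds whenever $\lambda_{\min}(\Sigma)\ge\phi^2$.

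*Simple Example:* Let $X$ be uniform on $\{-1,1\}^d$, with $f_1(x)=x_1/2$ and $f_2(x)=x_2/2$. Assumption 3 holds with $\phi=1$. However, for almost every $\alpha$, one arm is optimal only where $(x_1,x_2)$ takes a single value. The compatibility condition fails on that arm's decision region.

## 3. Sorted LASSO Bandit Algorithm

The algorithm has three stages. A short randomized trial gives a rough pilot estimate. A longer trial samples each arm only where the pilot finds it plausible. The last stage uses these samples to correct the pilot. Let $L=\log(6Kd^2T)$, and let $h\in(0,1]$ be the desired precision of the pilot.

### 3.1. Estimation

**Pilot.** Set $\eta=h\phi^2/(200s_0)$ and $m=\lceil2L/\eta^2\rceil$. Play arm $i$ on $2m$ users and group them into pairs. Each pair gives $Z=(X-X')/2$ and $W=(Y-Y')/2$, where $Y,Y'$ are the rewards. Define

$$\tilde\beta_i\in\arg\min_\beta\Big\{\frac1m\sum_{\text{pairs}}(W-Z^\top\beta)^2+4\eta\|\beta\|_1\Big\}.$$

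Let $\tilde\alpha_i$ be the average of $Y-X^\top\tilde\beta_i$ over these users. The pilot is $\tilde\mu_i(x)=\tilde\alpha_i+x^\top\tilde\beta_i$, and its residual is $\psi_i=\mu_i-\tilde\mu_i$. Neither $\tilde\beta_i$ nor $\psi_i$ depends on $\alpha$.

**Proposition 1.** *The event*
$$\mathcal E=\big\{|\tilde\alpha_i-\alpha_i|+\|\tilde\beta_i-\beta_i\|_1\le h\text{ for all }i\big\}$$
*has probability at least $1-1/T$.*

**Online forecasters.** A forecaster receives points $x_1,\dots,x_{n'}$ in turn. At step $l$ it predicts $\hat y_l$ and then sees $y_l=\psi_i(x_l)+\varepsilon_l$.

**Proposition 2.** *Fix a pilot in $\mathcal E$ and a length $n'\le T$. There are deterministic forecasters, depending on the pilot only through $\tilde\beta_i$, such that*
$$\mathbb E\sum_{l\le n'}(\hat y_l-\psi_i(x_l))^2\le\mathrm{Err}(n')$$
*for every fixed sequence of points, with either*

*(a) $\mathrm{Err}(n')=Cs_0L$ and time $(dT)^{\mathcal O(s_0)}$ per step, or*

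*(b) $\mathrm{Err}(n')=4h\sqrt{n'L}$ and time $\mathcal O(d)$ per step.*

Both propositions are standard, and we prove them in §EC.1 for completeness.

### 3.2. Description of Algorithm

Define the pilot's *advantage* for arm $i$, and the set of plausible arms, by

$$\mathrm{adv}_i(x)=\tilde\mu_i(x)-\max_{j\ne i}\tilde\mu_j(x),\qquad\hat{\mathcal K}(x)=\{i:\mathrm{adv}_i(x)\ge-2h\}.$$

The *$i$-order* lists users by decreasing $\mathrm{adv}_i$. Ties are broken by independent uniform keys attached to the users.

> **Algorithm: Sorted LASSO Bandit**
>
> **Input:** precision $h$, block length $n$, and a forecaster.
>
> **Stage 1.** Play each arm $2m$ times and compute the pilot.
>
> **Stage 2.** For each arm $i$, take a block of $n$ users. Play $i$ when $i\in\hat{\mathcal K}(X_t)$, and otherwise play any arm in $\hat{\mathcal K}(X_t)$.
>
> **Stage 3.** For each remaining user $t$:
> 1. For each $i\in\hat{\mathcal K}(X_t)$, take the users of block $i$ who precede $t$ in the $i$-order.
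> 2. Feed their pairs $(X,\,Y-\tilde\mu_i(X))$, in that order, to a fresh forecaster designed for length $n+1$. Let $\hat\psi_{i,t}$ be its next prediction, made at $X_t$.
> 3. Play an arm in $\hat{\mathcal K}(X_t)$ that maximizes $\tilde\mu_i(X_t)+\hat\psi_{i,t}$.

Every reward required in Stage 3 has been observed. Indeed, a user who precedes $t$ has advantage at least $\mathrm{adv}_i(X_t)\ge-2h$, and so received arm $i$. The algorithm does not use $\alpha$ or $\rho$.

### 3.3. Main Result: Regret Analysis of the Sorted LASSO Bandit

**Theorem 1.** *Under Assumptions 1–3,*

$$R_T\le C\left[\frac{Ks_0^2L}{\phi^4h^2}+\frac{K^2nh^2}{\rho}+\frac{KT\,\mathrm{Err}(n+1)}{\rho\,(n+1)}\right].\tag{2}$$

*Suppose $T\ge s_0^3L$, take $n=\lceil s_0^2L/h^4\rceil$, and treat $K,\phi,\rho$ as constants.*

*(a) Forecaster (a) with $h=(s_0^3L/T)^{1/6}$ gives $R_T=\mathcal O(s_0L^{2/3}T^{1/3})$.*

*(b) Forecaster (b) with $h=(s_0^3L/T)^{1/5}$ gives $R_T=\mathcal O(s_0^{4/5}L^{3/5}T^{2/5})$ in polynomial time.*

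**Lower Bound.** The exponent $1/3$ cannot be improved.

**Theorem 2.** *Let $K=2$, $s_0=1$ and $d\ge2$. Let the noise be standard normal and $\alpha$ uniform on $[0,1]^2$. For every policy, even one that knows $\alpha$ and $\mathcal P_X$, some instance satisfying Assumption 2 and $\lambda_{\min}(\Sigma)\ge1/32$ has*

$$R_T\ge\min\{d-1,\,T^{1/3}\}/2400.$$

*If the condition on $\Sigma$ is dropped, the same holds with $T^{1/2}$ in place of $T^{1/3}$.*

## 4. Key Steps of the Analysis

### 4.1. Averaging over an Intercept

**Lemma 1.** *Let $W\ge0$ be a function of $\alpha_{-i}$, the covariates, the noise and the policy's random seeds. Then*

$$\mathbb E\big[W\,\mathbb I(|G_i(X_t)-\alpha_i|\le W)\big]\le2\,\mathbb E[W^2]/\rho.$$

*Consequently, $\mathbb E[\Delta(t)\,\mathbb I(\Delta(t)\le z)]\le2Kz^2/\rho$ for every policy and constant $z>0$.*

*Proof.* Given everything except $\alpha_i$, the event confines $\alpha_i$ to an interval of length $2W$. For the second claim, use (1), take $W=z$, and sum over arms. □

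### 4.2. The Error of a Sorted Forecast

For the analysis, define $\hat\psi_{i,t}$ for every arm $i$, plausible or not. To do so, give the forecaster the potential residuals $\psi_i(X_{t'})+\varepsilon_{i,t'}$ of all users $t'$ in block $i$ who precede $t$. This agrees with the algorithm whenever $i\in\hat{\mathcal K}(X_t)$. Let $e_{i,t}=\hat\psi_{i,t}-\psi_i(X_t)$.

**Proposition 3.** *For each Stage 3 user $t$, the error $e_{i,t}$ does not depend on $\alpha_i$, and*
$$\mathbb E[e_{i,t}^2\,\mathbb I(\mathcal E)]\le\mathrm{Err}(n+1)/(n+1).$$

*Proof.* Changing $\alpha_i$ adds a constant to $\mathrm{adv}_i$, so the $i$-order is unchanged. The potential residuals and $\tilde\beta_i$ are also unchanged. This proves the first claim.

Now condition on $\alpha$ and on a pilot in $\mathcal E$. Put the $n$ users of block $i$ and user $t$ in the $i$-order, and run the forecaster through all $n+1$ potential residuals. Its error at user $t$ is $e_{i,t}$. The covariates, keys and noise variables of these users are i.i.d., so each user has the same expected squared error. Given the covariates and keys, the sorted sequence is fixed and its noise variables are independent. Proposition 2 therefore bounds the expected sum of the $n+1$ squared errors by $\mathrm{Err}(n+1)$. □

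### 4.3. Proof of the Main Result

*Proof of Theorem 1.* Stage 1 costs at most $6Km$, and the complement of $\mathcal E$ contributes at most 3.

On $\mathcal E$, the set $\hat{\mathcal K}(x)$ contains every optimal arm, and its members have gaps at most $4h$. By Lemma 1, the $Kn$ users of Stage 2 cost at most $32K^2nh^2/\rho$.

Consider a Stage 3 user on $\mathcal E$. If $i$ is optimal and $j\ne i$ is played, then $\Delta(t)\le|e_{i,t}|+|e_{j,t}|$. Applying (1) to whichever of the two arms has the larger error gives

$$\Delta(t)\le\sum_{i\in[K]}2|e_{i,t}|\;\mathbb I\big(|G_i(X_t)-\alpha_i|\le2|e_{i,t}|\big).$$

The variable $W=2|e_{i,t}|\,\mathbb I(\mathcal E)$ does not depend on $\alpha_i$. Lemma 1 and Proposition 3 bound this user's expected regret on $\mathcal E$ by $8K\,\mathrm{Err}(n+1)/[\rho(n+1)]$. Summing proves (2).

With the stated $n$, the first two terms of (2) are $\mathcal O(s_0^2L/h^2)$. The third is $\mathcal O(Th^4/s_0)$ in case (a) and $\mathcal O(Th^3/s_0)$ in case (b). Substituting $h$ finishes the proof. □

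### 4.4. Hard Instances

To survive the perturbation, a hard instance must offer a place to hide a treatment effect wherever the decision boundary falls. Fix integers $k,q\ge1$, and set $N=kq$ and $\kappa=1/(6k)$. The covariates are $x_0$ and $(x_{c,j})_{c\in[k],j\in[q]}$. There are two types of users.

- An *ordinary* user has a level and a group $(c',j')$, uniform on $[k]\times[q]$. Her covariates are $x_0=3\kappa c'$ and $x_{c,j}=\mathbb I(c'\ge c,\ j'=j)$.
- A *diffuse* user has $x_0=1$, and her other covariates are independent uniform signs.

Let $f_1(x)=x_0$. In the null instance $f_2=0$, and in instance $(c,j)$ we have $f_2(x)=3\kappa x_{c,j}$. The noise and intercepts are as in Theorem 2.

**Proposition 4.** *Suppose that either all users are ordinary, or each type has probability $1/2$ and $q=k$. If $kN\le\sqrt T$, then every policy has $R_T\ge N/600$ on one of these $N+1$ instances.*

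We prove this proposition and deduce Theorem 2 in §EC.2.

## 5. General Reward Models

We now drop Assumptions 2 and 3, and suppose that the intercepts are known, as treatment costs usually are. Each $f_i$ is uniformly within $1/T$ of a member of a known finite class $\mathcal F_i$ of functions $\mathcal X\to[-1,1]$. Infinite classes are covered by taking nets. Put $M=\max_i|\mathcal F_i|$ and $H=\log(12KT^2M)$.

**Definition 1.** Let $f,g_1,\dots,g_m\in\mathcal F_i$ and $x_1,\dots,x_m\in\mathcal X$ satisfy $|g_l(x_l)-f(x_l)|>\delta$ for all $l$. They form an *eluder sequence* if
$$\sum_{l'<l}(g_l-f)^2(x_{l'})\le\delta^2\quad\text{for all }l.$$
They form a *star* if this holds with the sum taken over all $l'\ne l$.

Let $\mathfrak e,\mathfrak s\ge1$ bound the lengths of eluder sequences and stars, over all arms and all $\delta\ge T^{-1/2}$. Define

$$R^*=\min\big\{\mathfrak e,\ \sqrt{\mathfrak s}\,T^{1/4},\ \sqrt T\big\}.$$

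**Theorem 3.** *(a) Under Assumption 1, the policy of §5.1–5.2 satisfies $R_T\le CK^2H^5R^*/\rho$ for every $\mathcal P_X$.*

*(b) For all integers $2\le\mathfrak s\le\mathfrak e$ and all $T$, there are classes obeying these bounds, with $K=2$, $\rho=1$ and $M\le\sqrt T+1$, for which every policy has $R_T\ge R^*/2400$ on some instance.*

In the analysis, we replace each $f_i$ by its approximation in $\mathcal F_i$. This changes the regret by at most 2 and adds a bias of at most $1/T$ to each observation.

### 5.1. Elimination

The policy maintains sets $\mathcal V_i\subseteq\mathcal F_i$, initially $\mathcal V_i=\mathcal F_i$. The plausible arms at $x$ are

$$A(x)=\Big\{i:\ \alpha_i+\max_{g\in\mathcal V_i}g(x)\ \ge\ \max_j\big[\alpha_j+\min_{g\in\mathcal V_j}g(x)\big]\Big\},$$

and we write $A_i=\{x:i\in A(x)\}$.

Let $\ell^*$ be the least integer with $2^{\ell^*}\ge T/R^*$. Epoch $\ell=0,\dots,\ell^*+1$ contains one block of $2^\ell$ users for each arm. In block $i$, play $i$ when it is plausible, and otherwise play any plausible arm.

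After each epoch $\ell\le\ell^*$, compute for each $g\in\mathcal V_i$ the loss $\sum(Y-\alpha_i-g(X))^2$ over the plays of $i$ in block $i$. Delete the functions whose loss exceeds the minimum by more than $4H$.

**Proposition 5.** *With probability at least $1-1/(4T)$, after every epoch $\ell\le\ell^*$,*

$$f_i\in\mathcal V_i\quad\text{and}\quad\|g-f_i\|_{A_i}^2\le32H/2^\ell\quad\text{for all }i\text{ and }g\in\mathcal V_i.\tag{3}$$

*The expected regret of all the epochs together is at most $CK^2H^3R^*/\rho$.*

The proof is in §EC.3.

### 5.2. Stabilizing an Adaptive Estimate

A bound $r^2$ on mean squared error is not enough to justify greedy play. It permits an error of size $\delta$ throughout a boundary layer of probability $\delta$, where $\delta^3=r^2$. The resulting regret is of order $r^{4/3}$ per user. Sorting does not resolve this here, since there is no pilot whose errors are independent of $\alpha$. Instead, we replace the estimate by random functions whose distribution can change substantially at only a few values of $\alpha_i$.

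The *stabilized rule* takes plausible sets $A(\cdot)$, estimates $\hat f_i\in\mathcal F_i$, a number $r>0$, and the covariates of at least $H/r^2$ further users. For $x\in A_i$, let

$$\hat\Delta_i(x)=\max_{j\in A(x)}[\alpha_j+\hat f_j(x)]-\alpha_i-\hat f_i(x).$$

For each arm $i$ and each scale $\delta\in\{2^{-1},\dots,2^{-\lceil\log_2\sqrt T\rceil}\}$:

1. Let $B=\{x\in A_i:\hat\Delta_i(x)\le10\delta\}$.
2. For $g\in\mathcal F_i$, let $\hat D(g)$ be the empirical value of $\|\min(|g-\hat f_i|,\delta)\|_B$ on the further users.
3. Draw $g_{i,\delta}\in\mathcal F_i$ with probability proportional to $\exp(-\hat D(g)/r)$.

To decide at $x$, start from $A(x)$ and pass through the scales in decreasing order. At scale $\delta$, keep the remaining arms whose value $\alpha_i+g_{i,\delta}(x)$ is within $2\delta$ of the largest among them. Play any final survivor $\hat\pi(x)$.

**Theorem 4.** *Let $r>0$ be fixed. Let $A(\cdot)$ and $\hat f_1,\dots,\hat f_K$ be computed in any way from $\alpha$ and past data. Let $\mathcal G$ be the event that $A(x)$ contains all optimal arms for every $x$, and that $\sum_i\|\hat f_i-f_i\|_{A_i}^2\le r^2$. Under Assumption 1, for a new user $X$,*

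$$\mathbb E\big[\Delta_{\hat\pi(X)}(X)\,\mathbb I(\mathcal G)\big]\le\frac{CK}{\rho}\Big(H^4r^2+\frac1T\Big).$$

The proof is in §EC.4. Our policy takes any $\hat f_i\in\mathcal V_i$, sets $r^2=32KH/2^{\ell^*}$, and uses the covariates of epoch $\ell^*+1$. It then follows the stabilized rule for all remaining users.

*Proof of Theorem 3(a).* Condition (3) at $\ell^*$ implies $\mathcal G$. Since $Tr^2\le32KHR^*$, Theorem 4 bounds the regret of the remaining users by $CK^2H^5R^*/\rho$. Adding the bound in Proposition 5 gives the result. □

Part (b) is proved in §EC.2. We can now complete Table 1.

**Corollary 1.** *Consider the sparse model with known intercepts, $K=2$ and $\rho=1$. Up to factors polynomial in $s_0$ and $\log(dT)$, the minimax value of $R_T$ is $\min\{d,T^{1/3}\}$ under Assumption 3 with $\phi^2=1/32$. Without Assumption 3, it is $\min\{d,T^{1/2}\}$.*

*Proof.* The sparse class has a $1/T$-net with $H=\mathcal O(s_0L)$. The eluder dimension of this net is at most that of the bounded linear class, which is $\mathcal O(d\log(dT))$ (Russo and Van Roy 2013). Combine Theorems 1, 2 and 3(a), using $R_T\le3T$ when $T<s_0^3L$. □

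## 6. Conclusions

On generic instances, i.i.d. covariates permit regret well below $\sqrt T$ without any assumption on the decision regions. For sparse high-dimensional rewards under the ordinary compatibility condition, the exact exponent is $1/3$. For general classes, a small star number guarantees the exponent $1/4$, and a small eluder dimension guarantees poly-logarithmic regret.

**Limitations and future directions.** We have not determined the optimal powers of $s_0$, $K$ or the logarithms. The $T^{1/3}$ algorithm runs in polynomial time only for fixed $s_0$, and we do not know whether $T^{2/5}$ is optimal among efficient algorithms. Theorem 3(b) concerns the hardest class with given $\mathfrak s$ and $\mathfrak e$; a particular class may be easier. Our policies are tuned using $T$ and the complexity parameters. Finally, our lower bounds use small nonzero slopes, so perturbing the slopes as well may lead to different rates.

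# Appendix

## EC.1. Proofs for the Pilot and the Forecasters

*Proof of Proposition 1.* We follow the usual LASSO argument (Bühlmann and van de Geer 2011, Chapter 6). Fix an arm and let $\hat\Sigma=m^{-1}\sum ZZ^\top$, whose mean is $\Sigma/2$. By subgaussian tail bounds, with probability at least $1-6d^2e^{-L}$, all of the following are at most $\eta$ in absolute value:

- the entries of $\hat\Sigma-\Sigma/2$;
- the entries of $m^{-1}\sum Z(W-Z^\top\beta_i)$;
- the average of the $2m$ noise variables.

This holds for all arms together with probability at least $1-1/T$.

Let $v=\tilde\beta_i-\beta_i$ and $S=\mathrm{supp}(\beta_i)$. Optimality of $\tilde\beta_i$ gives

$$v^\top\hat\Sigma v\le2\eta\|v\|_1+4\eta(\|v_S\|_1-\|v_{S^c}\|_1)=6\eta\|v_S\|_1-2\eta\|v_{S^c}\|_1.$$

Hence $\|v_{S^c}\|_1\le3\|v_S\|_1$. Assumption 3 and the choice of $\eta$ then give

$$v^\top\hat\Sigma v\ge\Big(\frac{\phi^2}{2s_0}-16\eta\Big)\|v_S\|_1^2\ge\frac{\phi^2}{4s_0}\|v_S\|_1^2.$$

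Thus $\|v\|_1\le96s_0\eta/\phi^2=0.48h$. Finally, $|\tilde\alpha_i-\alpha_i|\le\|v\|_1+\eta\le0.485h$. □

We will use the following fact twice. If $|u|\le2$ and $\varepsilon$ is 1-subgaussian, then

$$\mathbb E\exp\big[-(u^2-2u\varepsilon)/4\big]\le e^{-u^2/8}\le1-u^2/16.\tag{EC.1}$$

*Proof of Proposition 2.* Each forecaster predicts a weighted mean of finitely many functions $g$. Let $\Phi_l$ be the total weight after step $l$.

(a) Use the functions $a+x^\top(\beta-\tilde\beta_i)$, clipped to $[-1,1]$. Here $\beta$ is $s_0$-sparse, and $a$ and the entries of $\beta$ lie on a grid of mesh $1/(2s_0T)$ in $[-1,1]$. The logarithm of their number is at most $Cs_0L$, and one of them is uniformly within $1/T$ of $\psi_i$.

Weight $g$ by $\exp[-\frac14\sum(y_l-g(x_l))^2]$. For the analysis, multiply all weights by $\exp[\frac14\sum\varepsilon_l^2]$, which leaves the predictions unchanged. Then (EC.1) and Jensen's inequality give

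$$\mathbb E\log(\Phi_l/\Phi_{l-1})\le-\mathbb E(\hat y_l-\psi_i(x_l))^2/16.$$

The approximating function gives $\mathbb E\log\Phi_{n'}\ge-1$, while $\log\Phi_0\le Cs_0L$. Summing over $l$ proves (a).

(b) Use the $2d+2$ functions $\pm h,\pm hx_1,\dots,\pm hx_d$. Their convex hull contains $\psi_i$. Weight $g$ by $\exp[\gamma\sum(y_l-\hat y_l)(g(x_l)-\hat y_l)]$.

Hoeffding's lemma gives $\log(\Phi_l/\Phi_{l-1})\le\gamma^2h^2(y_l-\hat y_l)^2/2$, and $\mathbb E(y_l-\hat y_l)^2\le5$. On the other hand,

$$\log\Phi_{n'}\ge\gamma\sum_l(y_l-\hat y_l)(\psi_i(x_l)-\hat y_l).$$

Taking expectations bounds the total squared error by $\log(2d+2)/\gamma+5\gamma h^2n'/2$. Optimizing $\gamma$ proves (b). □

## EC.2. Proofs of the Lower Bounds

*Proof of Proposition 4.* Let $R_0(\alpha)$ and $R_{c,j}(\alpha)$ be the expected regrets given $\alpha$. Define the disjoint windows

$$I_c=[(3c-2)\kappa,(3c-1)\kappa]\subset[0,1/2],\qquad c\in[k].$$

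The density of $\alpha_2-\alpha_1$ is at least $1/2$ on $[0,1/2]$. This difference therefore lies in some window with probability at least $k\kappa/2=1/12$.

Fix $\alpha$ with $\alpha_2-\alpha_1\in I_c$. Under the null instance, let $\nu_0$ be the expected number of plays of arm 2 on diffuse users. Let $\nu_j$ be the corresponding number for ordinary users of group $j$ and level at least $c$. Then

$$R_0(\alpha)\ge\nu_0/2+\kappa\sum_{j\in[q]}\nu_j.$$

The relative entropy from the law of the history under the null to its law under instance $(c,j)$ is $\frac92\kappa^2(\nu_0+\nu_j)$. Since $\nu_0=0$ or $q\kappa\le1/2$, its average over $j$ is at most

$$\frac{9\kappa}{2q}R_0(\alpha)=\frac{3R_0(\alpha)}{4N}.$$

Suppose $R_0(\alpha)\le2N/3$. By Pinsker's and Jensen's inequalities, the corresponding total variation distances $\mathrm{TV}_j$ average at most $1/2$.

A user of level $c$ and group $j$ arrives with probability at least $1/(2N)$. For her, arm 1 is better by at least $\kappa$ under the null, and arm 2 is better by at least $\kappa$ under instance $(c,j)$. The two error probabilities sum to at least $1-\mathrm{TV}_j$. Summing over $j$ and $t$ gives

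$$R_0(\alpha)+\sum_jR_{c,j}(\alpha)\ge T\cdot\frac{\kappa}{2N}\cdot\frac q2=\frac{T}{24k^2}\ge\frac{N^2}{24}.$$

Thus, whenever $\alpha_2-\alpha_1$ lies in a window,

$$\frac{3R_0(\alpha)}{2N}+\frac{24}{N^2}\Big(R_0(\alpha)+\sum_{c,j}R_{c,j}(\alpha)\Big)\ge1.$$

Let $R$ be the largest value of $R_T$ among the $N+1$ instances. Taking expectations gives $50R/N\ge1/12$. □

*Proof of Theorem 2.* Take $q=k=\lfloor\min\{\sqrt{d-1},T^{1/6}\}\rfloor$, with both types of users. Any remaining coordinates are independent signs for diffuse users and zero for ordinary users. Then $kN\le\sqrt T$ and $N\ge\min\{d-1,T^{1/3}\}/4$, so Proposition 4 gives the stated regret.

It remains to check the covariance. Write $v=(v_0,w)$, and let $D$ be the difference between the means of $v^\top X$ for the two types. The law of total variance gives

$$v^\top\Sigma v\ge\|w\|_2^2/2+D^2/4.$$

The means of $x_0$ differ by at least $1/2$. The mean vectors of the other coordinates differ by at most $\sqrt N/q=1$ in Euclidean norm. Therefore $|v_0|\le2(|D|+\|w\|_2)$, and

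$$\|v\|_2^2\le8D^2+9\|w\|_2^2\le32\,v^\top\Sigma v.$$

For the last claim, use only ordinary users, with $k=1$ and $q=\lfloor\min\{d-1,\sqrt T\}\rfloor$. □

*Proof of Theorem 3(b).* Let $\mathcal X$ consist of the $N$ ordinary covariate vectors. Take $\mathcal F_1=\{x_0\}$ and $\mathcal F_2=\{0\}\cup\{3\kappa x_{c,j}\}_{c,j}$.

Differences within $\mathcal F_2$ take values in $\{0,\pm3\kappa\}$, so each sum in Definition 1 must vanish. In particular, the points of an eluder sequence are distinct, and its length is at most $N$.

Within a group, every function is two-valued and nondecreasing in the level. Suppose two points of a star lie in one group and have the same value of $f$. If that value is 0, the function $g_l$ attached to the lower point differs from $f$ at both points. If it is $3\kappa$, the function attached to the higher point does. Both cases are impossible, so stars have length at most $2q$.

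Now choose

$$q=\big\lfloor\min\{\mathfrak s/2,\sqrt T\}\big\rfloor,\qquad k=\big\lfloor\min\{\mathfrak e/q,\ T^{1/4}/\sqrt q\}\big\rfloor.$$

Both are at least 1, and $2q\le\mathfrak s$, $N\le\mathfrak e$ and $kN\le\sqrt T$. Moreover, $N\ge\frac12\min\{\mathfrak e,\sqrt q\,T^{1/4}\}\ge R^*/4$. Proposition 4 completes the proof. □

## EC.3. Bounding the Cost of Elimination

The following lemma bounds the total probability of uncertain users over many values of an intercept at once.

**Lemma EC.1.** *Let $\delta\ge T^{-1/2}$, and let $E_1,\dots,E_b\subseteq\mathcal X$ be disjoint. Suppose that each $x\in E_p$ has a function $g_x\in\mathcal F_i$ with*

$$|g_x(x)-f_i(x)|>\delta,\qquad\|g_x-f_i\|^2_{E_1\cup\dots\cup E_p}\le r^2.$$

*Then $\sum_p\mathcal P_X(E_p)\le4\min\{\mathfrak e,b\mathfrak s\}\,r^2/\delta^2$.*

*Proof.* Draw a Poisson process on $\bigcup_pE_p$ with intensity $\lambda\mathcal P_X$, where $\lambda=\delta^2/(2r^2)$. Keep a point $x\in E_p$ if the sum of $(g_x-f_i)^2$ over all other sampled points in $E_1\cup\dots\cup E_p$ is at most $\delta^2$.

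Given a point at $x$, the other points have the law of the original process. The sum therefore has mean at most $\delta^2/2$, and $x$ is kept with probability at least $1/2$. The expected number of kept points is thus at least $(\lambda/2)\sum_p\mathcal P_X(E_p)$.

Ordered by $p$, the kept points form an eluder sequence. Those within any one $E_p$ form a star. Their number is therefore at most $\min\{\mathfrak e,b\mathfrak s\}$. □

*Proof of Proposition 5.* **Accuracy.** Fix a completed epoch $\ell$, an arm $i$ and a function $g$. Condition on $\alpha$ and the earlier epochs. Let $\Lambda$ be the loss of $g$ minus the loss of $f_i$, and let $A_i$ be the region used during the epoch.

By (EC.1), with a factor of at most $e^{1/T}$ per user for the bias,

$$\mathbb E\,e^{-\Lambda/4}\le\exp\big(1-2^\ell\|g-f_i\|_{A_i}^2/16\big).$$

Hence $\Lambda\ge2^\ell\|g-f_i\|_{A_i}^2/4-4H$, except with probability $e^{1-H}$. A union bound over at most $TKM$ choices gives failure probability at most $1/(4T)$.

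Outside this failure event, $f_i$ is never deleted, and every retained $g$ has $\Lambda\le4H$. Since the regions $A_i$ only shrink, (3) follows. Note that (3) implies $\{G_i\le\alpha_i\}\subseteq A_i$.

**Regret.** Epoch 0 and the failure event together cost at most $3K+1$. Consider epoch $\ell+1$, and suppose (3) holds after epoch $\ell$. Put $r^2=32H/2^\ell$ and $w_i(x)=\max_{g\in\mathcal V_i}|g(x)-f_i(x)|$.

If $j$ is plausible and $i$ is optimal at $x$, then $\Delta_j(x)\le w_i(x)+w_j(x)$. Let $\delta\in\{1,1/2,1/4,\dots\}$. By (1), a regret in $(2\delta,4\delta]$ implies that for some arm $i$ the user belongs to

$$E_{i,\delta}=\{x\in A_i:\ |G_i(x)-\alpha_i|\le4\delta,\ w_i(x)>\delta\}.$$

When (3) fails, define $E_{i,\delta}$ to be empty.

Fix $i$, $\delta$ and $\alpha_{-i}$, and let $P(a)$ be the expectation of $\mathcal P_X(E_{i,\delta})$ when $\alpha_i=a$. Take any progression $a_1<\dots<a_b$ in $[0,1]$ with spacing $9\delta$, so that $b\le1/\delta$. For each $a_p$, choose a realization $E_p$ of the random set with $\mathcal P_X(E_p)\ge P(a_p)$.

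These sets are disjoint, and $E_{p'}\subseteq\{G_i\le a_p\}$ for $p'<p$. If $E_p$ is nonempty, the region $A_i$ in its realization therefore contains $E_1\cup\dots\cup E_p$. By (3), Lemma EC.1 applies when $\delta\ge T^{-1/2}$. Writing $\mathfrak d_\delta=\min\{\mathfrak e,\mathfrak s/\delta\}$, we obtain

$$\sum_pP(a_p)\le\min\{1,\ 4\mathfrak d_\delta r^2/\delta^2\}.$$

For smaller $\delta$, disjointness still gives the bound 1.

Integrate over the starting point of the progression in $[0,9\delta)$ and use Assumption 1. The expected regret per user at scale $\delta$ is then at most

$$\frac{36K}{\rho}\min\{\delta^2,\ 4\mathfrak d_\delta r^2\},\tag{EC.2}$$

where only the first entry of the minimum is used when $\delta<T^{-1/2}$.

We claim that $\min\{T\delta^2/R^*,\mathfrak d_\delta\}\le R^*$. This is immediate if $R^*=\mathfrak e$ or $\delta\le R^*/\sqrt T$. Otherwise $R^*=\sqrt{\mathfrak s}\,T^{1/4}$, and $\mathfrak s/\delta\le\mathfrak s\sqrt T/R^*=R^*$.

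The epoch has $K2^{\ell+1}$ users, with $2^\ell\le2T/R^*$ and $2^\ell r^2=32H$. By (EC.2) and the claim, each scale $\delta\ge T^{-1/2}$ contributes at most $CK^2HR^*/\rho$. All smaller scales together contribute at most $CK^2/\rho$. There are $\mathcal O(H)$ epochs and $\mathcal O(H)$ larger scales, which proves the result. □

## EC.4. Analysis of the Stabilized Rule

*Proof of Theorem 4.* The square root of an average of $n$ i.i.d. $[0,1]$-valued variables is within $r$ of the square root of their mean, except with probability $2e^{-nr^2}$. This follows from the relative-entropy Chernoff bound and $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$.

By a union bound, with probability at least $1-1/T$, every $\hat D(g)$ is within $r$ of its population value. Let $\mathcal G'$ be the intersection of this event with $\mathcal G$. Since gaps are at most 3, it suffices to bound the regret on $\mathcal G'$.

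**Step 1: Only errors near the boundary matter.** Fix $x$. Call scale $\delta$ *accurate* if only one arm enters it, or if every entering arm satisfies $|g_{i,\delta}(x)-f_i(x)|\le\delta$. By induction, if all scales down to $\delta$ are accurate, the survivors include an optimal arm and have gaps at most $4\delta$.

If every scale is accurate, the regret is at most $4/\sqrt T$. By Lemma 1, this case contributes at most $32K/(\rho T)$.

Otherwise, let $\delta$ be the first inaccurate scale. At least two arms enter it, one of them is optimal, and all have gaps at most $8\delta$. The final regret is thus at most $8\delta$. By (1), every entering arm satisfies $|G_i(x)-\alpha_i|\le8\delta$. Define

$$\tau_g=\min(|g-f_i|,\delta),\qquad Q_{i,\delta}(g)=\|\tau_g\|^2_{A_i\cap\{|G_i-\alpha_i|\le8\delta\}}.$$

By Markov's inequality in $x$, this case contributes at most

$$\sum_{i,\delta}\frac8\delta\,\mathbb E\big[Q_{i,\delta}(g_{i,\delta})\,\mathbb I(\mathcal G')\big].\tag{EC.3}$$

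**Step 2: Comparison with a monotone family.** Fix $i$, $\delta$ and $\alpha_{-i}$, and write $Q=Q_{i,\delta}$. For $a\in\mathbb R$, define

$$D_a(g)=\|\tau_g\|_{\{G_i\le a\}},\qquad Z_a=\sum_{g\in\mathcal F_i}e^{-D_a(g)/r}.$$

These depend neither on the data nor on $\alpha_i$. Moreover, $Z_a$ is nonincreasing in $a$, and it lies in $[1,M]$ because $D_a(f_i)=0$.

Let $O$ be the set of $x$ at which $|\hat f_j(x)-f_j(x)|>\delta$ for some $j\in A(x)$. On $\mathcal G'$ we have $\delta^2\mathcal P_X(O)\le r^2$, so $\|\tau_g\|_O\le r$ for every $g$. On $A_i\setminus O$ we have $|\hat\Delta_i-\Delta_i|\le2\delta$. Hence, outside $O$,

$$\{G_i\le\alpha_i\}\ \subseteq\ A_i\cap\{G_i\le\alpha_i+8\delta\}\ \subseteq\ B\ \subseteq\ \{G_i\le\alpha_i+12\delta\}.$$

Clipped differences satisfy the triangle inequality, so $|\hat D(g)-\|\tau_g\|_B|\le2r$. Use the subscripts $-$ and $+$ for $a=\alpha_i-9\delta$ and $a=\alpha_i+12\delta$. The inclusions give, for every $g$,

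$$\max\big\{D_-(g),\sqrt{Q(g)}\big\}-3r\ \le\ \hat D(g)\ \le\ D_+(g)+3r.\tag{EC.4}$$

Directly from the definitions, we also have

$$Q(g)\le D_+(g)^2-D_-(g)^2.\tag{EC.5}$$

**Step 3: Boundary errors force $Z_a$ to decrease.** Let $\hat p$ be the sampling distribution of $g_{i,\delta}$. Since $\hat D(\hat f_i)=0$, the event $\hat D(g_{i,\delta})>Hr$ has probability at most $Me^{-H}$. As $Q\le\delta^2$, such events contribute at most $1/T$ in total to (EC.3).

Consider any $g$ with $\hat D(g)\le Hr$. Put $H'=H+3$ and $y(g)=(D_+(g)-D_-(g))/r$. By (EC.4), $Q(g)\le H'^2r^2$ and $D_-(g)\le H'r$. If $y(g)\le1$, then (EC.5) gives $Q(g)\le(2H'+1)r^2y(g)$. In either case,

$$Q(g)\le H'^2r^2\min\{1,y(g)\}\le2H'^2r^2\big(1-e^{-y(g)}\big).$$

Inequality (EC.4) also gives $\hat p(g)\le e^6e^{-D_-(g)/r}/Z_+$ for all $g$. Therefore

$$\sum_g\hat p(g)\big(1-e^{-y(g)}\big)\le\min\Big\{1,\ e^6\,\frac{Z_--Z_+}{Z_+}\Big\}\le2e^6\log\frac{Z_-}{Z_+}.$$

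The right-hand side no longer involves the data. Because $\log Z_a$ is monotone with total variation at most $\log M$,

$$\int_{\mathbb R}\big(\log Z_{a-9\delta}-\log Z_{a+12\delta}\big)\,da\le21\delta\log M.$$

Averaging over $\alpha_i$ by Assumption 1, each pair $(i,\delta)$ contributes at most $CH^3r^2/\rho$ to (EC.3). There are at most $KH$ such pairs, which proves the theorem. □
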